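# Optimal Smoothed Rates for Stochastic Convex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the $O(N^{-1/2})$ rate for the minimax optimality measure can be improved when the objective receives a random linear tilt. We consider nonsmooth stochastic convex-concave problems on a compact domain in $\mathbb R^d$ of diameter at most $D$, with stochastic subgradients of second moment at most $M^2$. The tilt is Gaussian with standard deviation $s\le M$ in each coordinate. For $p\le 1/640$, the best expected error on the tilted problem that $N$ samples can guarantee, outside a set of tilts of probability $p$, is
$$\min\Big\{\frac{MD}{\sqrt N},\ \frac{\sqrt d\,M^2D}{p\,s\,N}\Big\}$$
up to absolute constants. No strong convexity, smoothness or growth condition is assumed. The upper bound is attained by restarting a stochastic proximal subgradient method, and it rests on a sharp tail bound for the condition number of a tilted problem. The lower bound holds for all methods, already for minimization. For the duality gap, a small tilt does not improve the order $N^{-1/2}$. We also obtain an $O(N^{-1})$ rate for tilted stochastic conic programs with a known Slater margin.

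**Key words**: stochastic convex-concave minimax optimization, minimax optimality measure, smoothed analysis, lower bound, stochastic convex conic optimization.

**AMS subject classification**: 90C15, 90C47, 90C60

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \{\phi(x,y)=\vartheta(x)+f(x,y)-\omega(y)\},\qquad f(x,y)=\mathbb E[F(x,y,\xi)],$$
and its tilts
$$\phi_c(x,y)=\phi(x,y)-\langle c_x,x\rangle+\langle c_y,y\rangle,\qquad c=(c_x,c_y)\in\mathbb R^d,\quad d=n+m. \tag{1.1}$$
Write $z=(x,y)$, $\psi(z)=\vartheta(x)+\omega(y)$ and $Z=\operatorname{dom}\psi$. If $z^*=(x^*,y^*)$ is a saddle point of $\phi_c$, the *minimax optimality measure* is
$$\epsilon_c(z)=\phi_c(x,y^*)-\phi_c(x^*,y).$$
Dai, Wang and Zhang [9] bound its expectation by $O(N^{-1/2})$ for their stochastic approximation proximal subgradient (SAPS) method. They obtain the same order for conic programs with a linearized augmented Lagrangian method. This order is optimal in the worst case, because minimization is a special case [2, 18]. We ask whether it is still optimal when $c$ is random.

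### 1.1 Special Cases

**Stochastic convex minimization.** If $\operatorname{dom}\omega$ is a single point, then $\epsilon_c$ is the usual excess risk.

**Games over convex sets.** If $\vartheta$ and $\omega$ are indicator functions, the tilt changes the linear payoff of each player.

**Stochastic convex conic optimization.** If $\phi$ is a Lagrangian, then $c_x$ perturbs the cost and $c_y$ perturbs the right-hand side of the constraint.

### 1.2 Motivation and Contributions

The classical hard instances have a direction whose slope is of order $N^{-1/2}$, and a random tilt destroys such a coincidence. However, a nonsmooth problem can have many nearly flat directions, located at different points, and a tilt may merely select another one. A minimax problem also has a rotational part, which convex duality does not control. Smoothed analysis [20] measures these effects: the problem is fixed first, and the tilt is drawn afterwards.

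Throughout, $\Gamma$ denotes a standard Gaussian vector, and the following assumptions are in force.

**(A1)** The functions $\vartheta,\omega$ are proper, lower semicontinuous and convex, and $Z$ is compact. The function $f$ is continuous and convex-concave on $Z$. The constants $D\le W\le\sqrt d\,D$ satisfy
$$\operatorname{diam}Z\le D,\qquad \mathbb E\max_{z,z'\in Z}\langle\Gamma,z-z'\rangle\le W .$$

**(A2)** The samples are i.i.d. A measurable oracle returns $G(z,\xi)$ with $\mathbb E\|G(z,\xi)\|^2\le M^2$ on $Z$. Its mean is $g(z)=(g_x,-g_y)$, where $g_x\in\partial_xf(z)$ and $-g_y\in\partial_y[-f](z)$.

**(A3)** The tilt $c\sim\mathcal N(0,s^2I_d)$ is independent of the samples, and $0<s\le M$.

The Gaussian width bound $W=\sqrt d\,D$ is always valid. For a product of two simplices one may take $W=O(\sqrt{\log d})$.

A *method* knows $\vartheta,\omega,c$ and the constants, may be randomized, makes $N$ oracle calls, and returns $\hat z\in Z$. The tilted problem has a unique saddle point almost surely (Theorem 2.1). Let $\mathcal R_N(p)$ be the infimum of the numbers $\tau$ for which some method satisfies
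$$\mathrm{Prob}_c\{\mathbb E[\epsilon_c(\hat z)]>\tau\}\le p$$
on every problem satisfying (A1)–(A3). Here the inner expectation is taken with $c$ fixed.

Our contributions are the following.

- For $N\ge4$ and $0<p\le1/640$, we prove that, up to absolute constants,
$$\mathcal R_N(p)\asymp\min\Big\{\frac{MD}{\sqrt N},\ \frac{M^2W}{p\,s\,N}\Big\}. \tag{1.2}$$
For $W=\sqrt d\,D$, the worst-case rate therefore persists until $N\asymp d\,(M/ps)^2$, and the rate is $1/N$ from then on. See Corollary 3.1 and Theorem 4.1.

- The condition number of $\phi_c$ exceeds $K$ with probability at most $514W/(sK)$. The dimension enters only through $W$, and the estimate is sharp up to a constant.

- For bounded oracles we give a high probability version of the $1/N$ rate. We also give a schedule that needs neither $s$ nor $p$, and whose error averaged over the tilt is optimal up to a factor $O(\log^3N)$. Conic programs are treated in Corollary 3.2.

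- The improvement is specific to the measure of [9]. On a two-dimensional example, every method has duality gap of order at least $N^{-1/2}$ under small tilts.

All these statements concern the tilted problem. They do not accelerate the solution of the untilted one.

### 1.3 Related Work

**Generic problems.** Monotone operators are differentiable almost everywhere in the interior of their domain [16], and almost every tilt of a convex problem is nondegenerate [6, 10]. These facts give a finite condition number for almost every $c$, but no bound on it. Quantitative results are known for special structures. Anagnostides and Sandholm [4] give a smoothed analysis of deterministic gradient methods for matrix games. Hu, Kallus and Mao [12] obtain fast statistical rates for linear objectives on polytopes under a margin condition. Areces, Duchi and Sommers [5] use random tilts as a device for finding nearly stationary points of stochastic convex problems. To our knowledge, (1.2) is new even for minimization.

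**Fast rates and restarts.** Rates of order $1/N$ are classical under strong convexity or growth assumptions [13, 22]. Our algorithm uses known ingredients:

- Rockafellar's analysis of the proximal point method under Lipschitz continuity of the inverse at a point [19];
- weighted averaging [15];
- stages with increasing regularization [3, 8].

The main new steps are the tail bound and the hard instance. The tail bound combines Minty's parametrization [17] with Gaussian integration by parts, as used for perturbed linear optimization in [1]. It avoids covering arguments through the maximal ergodic theorem, as in [21]. The hard instance hides biased coins, as in [2], at the sites of a Voronoi diagram.

### 1.4 Organization and notations

**Organization.** Section 2 bounds the condition number. Section 3 analyzes the restarted method, and Section 4 proves the lower bounds. Section 5 discusses the limits of the results. Standard tools are stated in the Appendix.

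**Notations.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$. The letter $C$ denotes an absolute positive constant that may change from line to line.

## 2 Condition Number of a Tilted Problem

For $z,u\in Z$, define
$$Q_c(z,u)=\phi_c(x,u_y)-\phi_c(u_x,y)=Q_0(z,u)-\langle c,z-u\rangle . \tag{2.1}$$
This function is antisymmetric, convex in $z$ and concave in $u$.

Let $S(c)$ be the set of saddle points of $\phi_c$, which is nonempty by the minimax theorem. A point $u$ lies in $S(c)$ exactly when $Q_c(\cdot,u)\ge0$ on $Z$. Adding two such inequalities gives
$$\langle c'-c,u'-u\rangle\ge0\qquad\text{for }u\in S(c),\ u'\in S(c'). \tag{2.2}$$
For $w\in\mathbb R^d$ and $\lambda>0$, the saddle point $P$ of $\phi_c+\frac\lambda2\|x-w_x\|^2-\frac\lambda2\|y-w_y\|^2$ satisfies
$$P\in S\big(c+\lambda(w-P)\big). \tag{2.3}$$
By (2.2), this inclusion has only one solution.

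The *condition number* $\kappa(c)\in[0,\infty]$ is the least $K$ such that
$$\|u'-u\|\le K\|c'-c\|\qquad\text{for all }c'\in\mathbb R^d,\ u'\in S(c'),\ u\in S(c).$$
If it is finite, then $S(c)$ is a single point. The graph of $S$ is closed, so the sets $\{\kappa>K\}$ are $\sigma$-compact and hence measurable.

**Theorem 2.1.** *Assume (A1) and let $c\sim\mathcal N(0,s^2I_d)$. For every $K>0$,*
$$\mathrm{Prob}\{\kappa(c)>K\}\le\frac{514\,W}{sK}.$$

**Proof.** Dividing $\phi$ by $s$ and translating $Z$, we may assume that $s=1$ and $0\in Z$. Put
$$\lambda=1/K,\qquad\eta=\lambda W,\qquad\beta(v)=\lambda\max_{z,z'\in Z}\langle v,z-z'\rangle .$$
Then $\mathbb E\beta(\Gamma)\le\eta$ and $\lambda D\le\eta$. We may assume $\eta\le1/12$, since otherwise the claim is trivial.

*Step 1: parametrization.* For $v\in\mathbb R^d$, let $u$ solve $u\in S(v-\lambda u)$. Set $T(v)=\lambda u$ and $R(v)=v-T(v)$. By (2.2),
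$$\|T(v)-T(v')\|^2\le\langle T(v)-T(v'),v-v'\rangle . \tag{2.4}$$
Hence $T$ and $R$ are 1-Lipschitz. Every pair $(c,u)$ in the graph of $S$ has the form $(R(v),T(v)/\lambda)$, with $v=c+\lambda u$. In particular, $R$ is onto.

Call $v$ *good* if $\|T(v')-T(v)\|\le\frac12\|v'-v\|$ for all $v'$. For a good $v$ and any $v'$,
$$\|T(v')-T(v)\|\le\tfrac12\|v'-v\|\le\|R(v')-R(v)\| .$$
Therefore $\kappa(R(v))\le K$.

*Step 2: most points are good.* By (2.4), the function $h=\operatorname{div}T$ takes values in $[0,d]$ almost everywhere. Gaussian integration by parts gives
$$\mathbb Eh(\Gamma)=\mathbb E\langle\Gamma,T(\Gamma)\rangle\le\eta .$$
Let $U_t$ and $h^*$ be the Ornstein–Uhlenbeck semigroup and the maximal function of Lemma A.1. We claim that $v$ is good whenever $H(v):=\beta(v)+h^*(v)\le1/128$.

Fix $q\neq0$ and put $b=T(v+q)-T(v)$. For any $w$, put $a=T(v+w)-T(v)$. Inequality (2.4) at the points $v+w$ and $v+q$ reads
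$$\|a-b\|^2\le\langle a,w\rangle-\langle b,w\rangle-\langle a-b,q\rangle .$$
Since $-\langle a-b,q\rangle-\|a-b\|^2\le\frac14\|q\|^2$, it follows that
$$\langle b,w\rangle\le\langle a,w\rangle+\tfrac14\|q\|^2 . \tag{2.5}$$
Also $\langle a,w\rangle\ge0$, by (2.4).

Take $w=(e^{-t}-1)v+\sigma_t\Gamma$, where $\sigma_t^2=1-e^{-2t}$. Both $|\langle a,v\rangle|$ and $|\langle b,v\rangle|$ are at most $\beta(v)$. Hence (2.5) gives
$$\sigma_t\langle b,\Gamma\rangle_+\le\langle a,w\rangle+t\beta(v)+\tfrac14\|q\|^2,$$
and integration by parts gives $\mathbb E\langle a,w\rangle\le t\beta(v)+\sigma_t^2U_th(v)$. Using $\sigma_t^2\le2t$, we obtain
$$\frac{\sigma_t\|b\|}{\sqrt{2\pi}}\le2t\big(\beta(v)+U_th(v)\big)+\tfrac14\|q\|^2 .$$
For $t\le1/2$ we have $\sigma_t\ge\sqrt t$. Averaging over $t\in[0,\tau]$, with $\tau\le1/2$, yields
$$\tfrac14\sqrt\tau\,\|b\|\le2\tau H(v)+\tfrac14\|q\|^2 .$$

If $\|q\|\le1/6$, choose $\sqrt\tau=4\|q\|$. Then $\|b\|\le(32H(v)+\frac14)\|q\|\le\frac12\|q\|$. If $\|q\|>1/6$, then $\|b\|\le\lambda D\le1/12\le\frac12\|q\|$. This proves the claim.

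Let $\mathcal B$ be the open set of points that are not good. Markov's inequality and Lemma A.1 give
$$\mathrm{Prob}\{\Gamma\in\mathcal B\}\le\mathrm{Prob}\{\beta(\Gamma)>\tfrac1{256}\}+\mathrm{Prob}\{h^*(\Gamma)>\tfrac1{256}\}\le512\eta .$$

*Step 3: return to the tilt.* By Step 1, $\{\kappa>K\}\subset R(\mathcal B)$. Let $\varrho$ be the standard Gaussian density. Since $\langle v,T(v)\rangle\le\beta(v)$, we have $\varrho(R(v))\le e^{\beta(v)}\varrho(v)$. As $R$ is 1-Lipschitz, Lemma A.2(iii) gives
$$\mathrm{Prob}\{\kappa(c)>K\}\le\int_{\mathcal B}e^{\beta}\varrho\le512\eta+\mathbb Ee^{\beta(\Gamma)}-1 .$$
The function $\beta$ is $\eta$-Lipschitz. By Lemma A.2(ii), $\mathbb Ee^{\beta(\Gamma)}\le e^{\eta+\eta^2/2}\le1+2\eta$. This completes the proof. $\Box$

## 3 Restarted Stochastic Approximation Proximal Subgradient Method

Each stage of the method applies SAPS to the problem with a quadratic term centered at the previous output. One step costs one oracle call and one proximal mapping of $\psi$.

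**Algorithm 1 (Restarted SAPS).** Choose $w_0\in Z$, weights $\lambda_j>0$ and lengths $\ell_j$. For $j=1,\dots,J$, do the following.

1. Set $w=w_{j-1}$, $\lambda=\lambda_j$, $\ell=\ell_j$ and $z^1=w$.
2. For $k=1,\dots,\ell$, draw a fresh sample $\xi_k$, set $G_k=G(z^k,\xi_k)$, and compute
$$z^{k+1}=\operatorname*{argmin}_z\Big\{\psi(z)+\langle G_k-c,z\rangle+\frac\lambda2\|z-w\|^2+\frac{\lambda k}8\|z-z^k\|^2\Big\}.$$
3. Set $w_j=\frac2{\ell(\ell+1)}\sum_{k=1}^\ell k\,z^{k+1}$.

The output is $w_J$.

The next proposition describes one stage, conditionally on its past.

**Proposition 3.1.** *Assume (A1) and (A2). Let $w^+$ be the output of a stage with data $(w,\lambda,\ell)$, and let $P$ solve (2.3). For each fixed $u\in Z$ there is a random variable $\zeta(u)$ with $\mathbb E\zeta(u)\le24M^2/\ell$ such that*
$$Q_c(w^+,u)\le\lambda\|u-w\|^2+\zeta(u)/\lambda, \tag{3.1}$$
$$\|w^+-P\|^2\le\frac3{4\ell^2}\|w-P\|^2+\frac{2\zeta(P)}{\lambda^2}. \tag{3.2}$$
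*If $\|G\|\le M$ almost surely, then for every $\Omega>0$,*
$$\mathrm{Prob}\{\zeta(u)>(24+16\Omega)M^2/\ell\}\le e^{-\Omega}.$$

**Proof.** Define
$$\widetilde Q(z,u)=Q_c(z,u)+\tfrac\lambda2\big(\|z-w\|^2-\|u-w\|^2\big),\qquad r_k=\|u-z^k\|,\qquad\Delta_k=G_k-g(z^k).$$
By (A2), $f$ is $M$-Lipschitz in each block. Together with convexity and concavity, this gives
$$f(x^{k+1},u_y)-f(u_x,y^{k+1})\le\langle g(z^k),z^k-u\rangle+\sqrt2M\|z^{k+1}-z^k\| .$$
The function minimized in Step 2 is strongly convex with modulus $\lambda+\lambda k/4$. Comparing its values at $u$ and $z^{k+1}$, we obtain
$$\begin{aligned}\widetilde Q(z^{k+1},u)\le{}&\frac{\lambda}8\big(kr_k^2-(k+4)r_{k+1}^2\big)+\langle\Delta_k,u-z^k\rangle\\&+(\|G_k\|+\sqrt2M)\|z^{k+1}-z^k\|-\frac{\lambda k}8\|z^{k+1}-z^k\|^2 .\end{aligned}$$
The last line is at most $4(\|G_k\|^2+2M^2)/(\lambda k)$.

Multiply by $k$ and sum. For $2\le k\le\ell$, the coefficient of $r_k^2$ is $-\lambda(2k-3)/8\le-\lambda k/16$. By convexity of $\widetilde Q(\cdot,u)$,
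$$\widetilde Q(w^+,u)\le\frac{3\lambda}{8\ell^2}\|u-w\|^2+\frac{\zeta(u)}\lambda, \tag{3.3}$$
where
$$\zeta(u)=\frac2{\ell(\ell+1)}\Big[\lambda Y+4\sum_{k=1}^\ell(\|G_k\|^2+2M^2)\Big],\qquad Y=\sum_{k=1}^\ell k\Big(\langle\Delta_k,u-z^k\rangle-\frac\lambda{16}r_k^2\Big).$$
Since $\mathbb EY\le0$, we have $\mathbb E\zeta(u)\le24M^2/\ell$. Inequality (3.1) follows from (3.3).

By (2.1) and (2.3),
$$Q_c(z,P)\ge\lambda\langle w-P,z-P\rangle\qquad\text{for all }z\in Z. \tag{3.4}$$
Thus $\widetilde Q(z,P)\ge\frac\lambda2\|z-P\|^2$, and (3.3) with $u=P$ gives (3.2).

Finally, suppose $\|G\|\le M$. Conditionally on the past, $\langle\Delta_k,u-z^k\rangle$ is centered and lies in an interval of length $2Mr_k$. Hoeffding's lemma gives $\mathbb E\exp\{\lambda Y/(8\ell M^2)\}\le1$. The tail bound follows from Markov's inequality. $\Box$

### 3.1 Expected convergence rate analysis

In the *constant-weight schedule*, $\lambda_j=\lambda$ and $\ell_j=2^{j+1}$. The number $J$ is the largest for which the total length is at most $N$. For $N\ge4$ we have $J\ge1$ and $\ell_J>N/4$.

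**Theorem 3.1.** *Assume (A1) and (A2), and let $\lambda\le\min\{1/(4\kappa(c)),\,M/D\}$. For every $N\ge4$, the constant-weight schedule satisfies*
$$\mathbb E\,\epsilon_c(w_J)\le\frac{CM^2}{\lambda N},\qquad\mathbb E\|w_J-z^*\|^2\le\frac{CM^2}{\lambda^2N}.$$

**Proof.** Let $P_j$ solve (2.3) in stage $j$, and write $\zeta_j$ for the variables of that stage. By (2.2), $\langle w_{j-1}-P_j,P_j-z^*\rangle\ge0$. Hence $\|w_{j-1}-P_j\|\le\|w_{j-1}-z^*\|$. The definition of $\kappa$ then gives
$$\|P_j-z^*\|\le\kappa(c)\lambda\|w_{j-1}-P_j\|\le\tfrac14\|w_{j-1}-z^*\| .$$
Combining this with (3.2) and $\ell_j\ge4$, we find
$$\|w_j-z^*\|^2\le\tfrac14\|w_{j-1}-z^*\|^2+4\zeta_j(P_j)/\lambda^2 . \tag{3.5}$$
By induction,
$$\mathbb E\|w_j-z^*\|^2\le4^{-j}D^2+\frac{192M^2}{\lambda^22^{j+1}}\qquad(j\ge0).$$
Since $D\le M/\lambda$, this proves the distance bound. The bound on $\epsilon_c$ follows from the case $j=J-1$ and from (3.1) with $u=z^*$ in the last stage. $\Box$

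**Corollary 3.1.** *Assume (A1)–(A3). Let $0<p<1$ and $\lambda=ps/(2056W)$. With probability at least $1-p$ over $c$, the constant-weight schedule satisfies*
$$\mathbb E\,\epsilon_c(w_J)\le\frac{CM^2W}{p\,s\,N}\qquad\text{for all }N\ge4 .$$
*Moreover, the upper bound in (1.2) holds.*

**Proof.** We have $\lambda\le M/D$. By Theorem 2.1, $\kappa(c)\le1/(4\lambda)$ with probability at least $1-p$. So Theorem 3.1 applies.

For the other term in (1.2), run a single stage with $\ell=N$ and $\lambda=M/(D\sqrt N)$. By (3.1), its expected error is at most $25MD/\sqrt N$ for every $c$. $\Box$

We next remove the knowledge of $s$ and $p$. The *increasing-weight schedule* is
$$J=\lceil\log_4N\rceil,\qquad\ell_j=\ell=\lfloor N/J\rfloor,\qquad\lambda_j=\frac{2^jM}{D\sqrt N}.$$

**Theorem 3.2.** *Assume (A1) and (A2), and let $N\ge4$. For every $c$, the increasing-weight schedule satisfies*
$$\mathbb E\,\epsilon_c(w_J)\le C\big(t^2D/M+\min\{\kappa(c)t^2,\,Dt\}\big),\qquad t=JM/\sqrt N. \tag{3.6}$$
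*If (A3) also holds, the average of this error over $c$ is at most $CM^2W\log^3N/(sN)$.*

**Proof.** Put $a_j=\lambda_j(w_{j-1}-P_j)$ and $b_j=\lambda_{j+1}(w_j-P_j)$. Then $P_j\in S(c+a_j)$ and $\lambda_{j+1}(P_{j+1}-P_j)=b_j-a_{j+1}$. By (2.2),
$$\langle a_{j+1}-a_j,\ b_j-a_{j+1}\rangle\ge0 .$$
So $a_{j+1}$ lies in the ball with diameter $[a_j,b_j]$, and therefore
$$\|a_{j+1}\|\le\tfrac12\big(\|a_j+b_j\|+\|a_j-b_j\|\big)\le\big(\|a_j\|^2+\|b_j\|^2\big)^{1/2}.$$
Inequality (3.2) now gives
$$\mathbb E\|a_{j+1}\|^2\le(1+3/\ell^2)\,\mathbb E\|a_j\|^2+192M^2/\ell .$$
We have $\|a_1\|\le2M/\sqrt N$ and $\ell\ge\max\{J,N/(2J)\}$. Hence $\tau^2:=\|a_J\|^2+M^2/\ell$ satisfies $\mathbb E\tau^2\le Ct^2$.

Condition on $w=w_{J-1}$, and write $P=P_J$, $\lambda=\lambda_J$ and $\rho=\|z^*-P\|$. For $0<\theta\le1$, put $u=P+\theta(z^*-P)$. Concavity of $Q_c(w_J,\cdot)$ and (3.4) give
$$\theta\,\epsilon_c(w_J)\le Q_c(w_J,u)+\|a_J\|\,\|w_J-P\| .$$
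By (3.1) and (3.2), the conditional expectation of the right side is at most $31\tau^2/\lambda+2\lambda\theta^2\rho^2$. Choose $\theta=\min\{1,\tau/(\lambda\rho)\}$. The conditional expected error is then at most $31\tau^2/\lambda+33\tau\rho$. Since $\lambda\ge M/D$ and $\rho\le\min\{\kappa(c)\tau,D\}$, taking expectations proves (3.6).

Finally, put $\Lambda=514W/s$. Integrating the tail bound of Theorem 2.1 gives
$$\mathbb E_c\min\{\kappa(c),D/t\}\le\Lambda\Big(1+\big(\log\tfrac D{t\Lambda}\big)_+\Big)\le C\Lambda\log N,$$
because $D/(t\Lambda)\le s/t\le\sqrt N$. Also $D/M\le W/s$. The last assertion follows. $\Box$

### 3.2 High probability performance analysis

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that $\|G\|\le M$ almost surely. For every $\Omega\ge1$,*
$$\mathrm{Prob}\Big\{\epsilon_c(w_J)>\frac{CM^2\Omega}{\lambda N}\Big\}\le2e^{-\Omega}.$$

**Proof.** Apply the tail bound of Proposition 3.1 to $\zeta_J(z^*)$ with parameter $\Omega$, and to $\zeta_j(P_j)$ with parameter $\Omega+J-j$ for each $j<J$. The total failure probability is at most $2e^{-\Omega}$. Outside the failure event, (3.5) gives
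$$\|w_{J-1}-z^*\|^2\le4^{1-J}D^2+\frac{CM^2}{\lambda^2\ell_J}\sum_{j<J}2^{j-J}(\Omega+J-j)\le\frac{CM^2\Omega}{\lambda^2N}.$$
Now apply (3.1) with $u=z^*$. $\Box$

### 3.3 Stochastic convex conic optimization

Consider the tilted program
$$\min_{x\in X}\ f_0(x)-\langle c_x,x\rangle\qquad\text{s.t.}\quad f_1(x)+c_y\in\mathcal K, \tag{3.7}$$
where $f_i=\mathbb E F_i(\cdot,\xi)$ and $\mathcal K\subset\mathbb R^m$ is a closed convex cone with polar $\mathcal K^\circ$. We assume the following.

**(B1)** The set $X$ is convex and compact, with diameter at most $R_X$. The functions $f_0$ and $\langle y,f_1(\cdot)\rangle$, $y\in\mathcal K^\circ$, are convex. The sample derivatives are unbiased, and $\|\nabla F_0\|\le L_0$, $\|\mathrm DF_1\|\le L_1$ and $\|F_1\|\le M_1$ on $X$.

**(B2)** For a known $\varepsilon_0>0$, some $\bar x\in X$ satisfies $f_1(\bar x)+\varepsilon_0\mathbb B\subset\mathcal K$.

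Let $l$ be the Lagrangian of (3.7). The measure used for conic programs in [9] is $\epsilon_{l_\sigma}(z)=l_\sigma(x,y^*)-l_\sigma(x^*,y)$, where
$$l_\sigma(x,y)=\max_{u\in\mathcal K^\circ}\big\{l(x,u)-\|u-y\|^2/(2\sigma)\big\}$$
is the augmented Lagrangian. Put $B=4L_0R_X/\varepsilon_0$ and
$$Z=X\times(\mathcal K^\circ\cap B\mathbb B),\quad D=R_X+2B,\quad W=\sqrt n\,R_X+2\sqrt m\,B,\quad M=L_0+L_1B+M_1 .$$

**Corollary 3.2.** *Assume (B1), (B2) and (A3), with i.i.d. samples. Apply the method of Corollary 3.1 to $l$ on $Z$, and put $K=W/(ps)$. With probability at least $1-p-\mathrm{Prob}\{\|c\|>\min\{L_0,\varepsilon_0/2\}\}$ over $c$,*
$$\mathbb E\,\epsilon_{l_\sigma}(w_J)\le\frac{CM^2K(1+\sigma L_1^2K)}N\qquad\text{for all }\sigma>0,\ N\ge4 .$$

**Proof.** Suppose $\|c\|\le\min\{L_0,\varepsilon_0/2\}$. Then (3.7) has Slater margin $\varepsilon_0/2$, so it has a primal-dual solution $z^*$ [7, Theorem 2.165]. The inequality $l(x^*,y^*)\le l(\bar x,y^*)$ gives $\frac{\varepsilon_0}2\|y^*\|\le2L_0R_X$. Thus $z^*\in Z$, and it is a saddle point of $l$ on $Z$.

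For $u\in\mathcal K^\circ$ we have $\langle u-y^*,f_1(x^*)+c_y\rangle\le0$. Hence
$$l_\sigma(x,y^*)\le l(x,y^*)+\tfrac\sigma2\|f_1(x)-f_1(x^*)\|^2 .$$
Also $l_\sigma(x^*,y)\ge l(x^*,y)$ for $y\in\mathcal K^\circ$. Therefore
$$\epsilon_{l_\sigma}(z)\le\epsilon_c(z)+\tfrac12\sigma L_1^2\|x-x^*\|^2 .$$
Theorems 2.1 and 3.1 bound both terms. $\Box$

## 4 Lower Bounds

The bounds in this section hold even if the method observes the $N$ sample functions entirely. Throughout, $\theta=1/(4\sqrt N)$.

### 4.1 The minimax optimality measure

We construct a minimization problem on the unit ball $\mathbb B\subset\mathbb R^k$. Most tilts select a site of a Voronoi diagram as the minimizer. A fraction of order $p$ select a point on a nearly flat segment between two sites. Around each site we hide a small bump, whose presence changes the solution on such a segment.

Let $0<p\le1/640$, and set
$$\nu=2s\sqrt k,\qquad\mu=\frac{128ps}{\sqrt k},\qquad r=\min\Big\{\frac1{48},\ \frac{\theta M}{2\mu}\Big\}.$$
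Let $V$ be a maximal subset of $\mathbb B$ whose points are at mutual distance at least $2r$. Every point of $\mathbb B$ is within $2r$ of $V$. Define
$$h(q)=\max_{v\in V}\big\{\langle q,v\rangle-\tfrac12\|v\|^2\big\},\qquad\vartheta(x)=\nu\max_{q\in\mathbb B}\{\langle q,x\rangle-h(q)\}\quad(x\in\mathbb B),$$
and put $\vartheta=+\infty$ outside $\mathbb B$.

The maximum defining $h(q)$ is attained at the sites nearest to $q$. If $q\in\mathbb B$ has nearest sites $v$ and $v'$, then $[v,v']\subset\partial h(q)$. Consequently,
$$\vartheta(x)\ge\nu\big(\langle q,x\rangle-h(q)\big)\ \text{ for all }x,\quad\text{with equality on }[v,v']. \tag{4.1}$$

The bumps are $b_v(x)=\frac\mu2(r^2-\|x-v\|^2)_+$. For $a\in\{0,1\}^V$, let the signs $\xi_v\in\{-1,1\}$ be independent with means $\theta a_v$. Define
$$F(x,\xi)=\frac\mu2\|x\|^2+\frac1\theta\sum_{v\in V}\xi_vb_v(x),\qquad f_a(x)=\mathbb EF(x,\xi)=\frac\mu2\|x\|^2+\sum_{v\in V}a_vb_v(x).$$
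The open balls of radius $r$ around the sites are disjoint. So $f_a$ is the maximum of $\frac\mu2\|x\|^2$ and the affine functions $\frac\mu2(\|x\|^2+r^2-\|x-v\|^2)$ with $a_v=1$. In particular, $f_a$ is convex.

The oracle returns $\nabla F$, with the convention $\nabla b_v(x)=0$ when $\|x-v\|\ge r$. Its mean is a subgradient of $f_a$, and its norm is at most $\mu+\mu r/\theta\le M$. Thus (A2) holds.

Let $\mathcal F_{vv'}$ be the set of $q\in\mathbb B$ whose nearest sites are exactly $v$ and $v'$, and let $e_{vv'}=(v'-v)/\|v'-v\|$. Let $E$ be the set of tilts
$$c=\nu q+\mu x_0,\qquad q\in\mathcal F_{vv'},\quad x_0=v+t\,e_{vv'},\quad\tfrac r4\le t\le\tfrac{3r}4, \tag{4.2}$$
where $(v,v')$ ranges over ordered pairs of distinct sites. For such a tilt, (4.1) shows that $\Theta(x)=\vartheta(x)+\frac\mu2\|x\|^2-\langle c,x\rangle$ satisfies
$$\Theta(x)\ge\Theta(x_0)+\tfrac\mu2\|x-x_0\|^2,\quad\text{with equality on }[v,v']. \tag{4.3}$$
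Hence $c$ determines $x_0$, and then $q$, $v$, $v'$ and $t$. The representation (4.2) is therefore unique.

**Lemma 4.1.** *If $c\sim\mathcal N(0,s^2I_k)$, then $\mathrm{Prob}\{c\in E\}\ge4p$.*

**Proof.** Let $\varrho$ be the density of $c/\nu\sim\mathcal N(0,I/(4k))$. Put
$$\Sigma=\sum_{(v,v')}\int_{\mathcal F_{vv'}}\varrho\,d\mathcal H^{k-1},\qquad\alpha=\frac\mu\nu=\frac{64p}k .$$
The facet $\mathcal F_{vv'}$ is orthogonal to $e_{vv'}$, so the map $(q,t)\mapsto q+\alpha x_0$ has Jacobian $\alpha$. Since $q,x_0\in\mathbb B$ and $k\alpha\le1/10$,
$$\varrho(q+\alpha x_0)\ge e^{-6k\alpha}\varrho(q)\ge\tfrac12\varrho(q).$$
Uniqueness in (4.2) now gives $\mathrm{Prob}\{c\in E\}\ge\alpha r\Sigma/4$.

To bound $\Sigma$, let $\chi(q)=(1-\|q\|^2)\varrho(q)$ on $\mathbb B$. This function vanishes on the unit sphere and satisfies
$$\int_{\mathbb B}\chi\ge\tfrac34,\qquad\|\nabla\chi\|\le6k\varrho .$$
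Apply the divergence theorem to the field $(q-v)\chi(q)$ on the part of the Voronoi cell of $v$ that lies in $\mathbb B$. There $\|q-v\|\le2r$. Summing over $v$ gives
$$2r\Sigma\ \ge\ k\int_{\mathbb B}\chi-2r\int_{\mathbb B}\|\nabla\chi\|\ \ge\ k\big(\tfrac34-12r\big)\ \ge\ \tfrac k2 .$$
Therefore $\mathrm{Prob}\{c\in E\}\ge k\alpha/16=4p$. $\Box$

**Lemma 4.2.** *Let $c\in E$ be as in (4.2), and let $a,a'$ differ only at $v$. Every $x\in\mathbb B$ has error at least $\mu r^2/128$ on one of the two corresponding tilted problems.*

**Proof.** Say $a_v=0$ and $a'_v=1$. The two objectives are $\Theta+\sum_ua_ub_u$ and $\Theta+\sum_ua'_ub_u$. At $x_0$, only the bump $b_v$ is nonzero.

Suppose $\|x-x_0\|\ge r/8$. By (4.3), the error of $x$ on the first problem is at least $\mu r^2/128$.

Suppose $\|x-x_0\|<r/8$. The bump $b_v$ is $\mu r$-Lipschitz, so the second objective at $x$ is at least
$$\Theta(x_0)+\tfrac\mu2(r^2-t^2)-\mu r^2/8 .$$
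At the point $v+re_{vv'}$ all bumps vanish, and by (4.3) the second objective equals $\Theta(x_0)+\frac\mu2(r-t)^2$. The difference is at least
$$\mu t(r-t)-\mu r^2/8\ge\mu r^2/16 .$$
This proves the lemma. $\Box$

**Theorem 4.1.** *Let $D\le W\le\sqrt d\,D$, $0<s\le M$, $0<p\le1/640$ and $N\ge1$. For every method there is a problem satisfying (A1) and (A2), with $\|G\|\le M$, such that under (A3)*
$$\mathrm{Prob}_c\Big\{\mathbb E\,\epsilon_c(\hat z)\ge\frac1C\min\Big\{\frac{MD}{\sqrt N},\ \frac{M^2W}{p\,s\,N}\Big\}\Big\}\ge2p .$$
*In this problem, one of the two players has a single feasible point.*

**Proof.** By symmetry we may assume $n\ge m$. By scaling the variables and the objective by the same factor, we may assume $D=2$. Put
$$\delta=M/\sqrt N,\qquad k_0=\min\{n,\lfloor W^2/4\rfloor\}.$$
Then $k_0\ge1$ and $k_0\ge W^2/8$. For $k\le k_0$, place the construction in the first $k$ coordinates of $x$, and fix all other coordinates of $z$ at zero. Then (A1) holds.

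Fix $c\in E$, and pair the vectors $a$ that differ only at the site $v$ determined by $c$. By Lemmas 4.2 and A.3, the expected error is at least $\mu r^2/512$ for one member of each pair. Average over $a$ and use Lemma 4.1. We find a single $a$ for which the expected error is at least
$$\frac{\mu r^2}{512}\ge\frac1C\min\Big\{\frac{ps}{\sqrt k},\ \frac{\delta^2\sqrt k}{ps}\Big\} \tag{4.4}$$
on a set of tilts of probability at least $2p$. There are three cases.

*Case $\delta\le ps$.* Take $k=\min\{k_0,\lfloor(ps/\delta)^2\rfloor\}$. Then (4.4) is at least $C^{-1}\min\{\delta,\delta^2W/(ps)\}$.

*Case $ps<\delta\le64ps$.* Take $k=1$. Then (4.4) is at least $\delta/C$.

*Case $\delta>64ps$.* Use instead $F(x,\xi)=M\xi x$ on $[-1,1]$, where $\xi$ is a sign with mean $\theta$ or $-\theta$. Since $\theta M/2>8ps$, the event $|c_1|\le\theta M/2$ has probability at least $4p$. On this event the two errors are $(\theta M-c_1)(1+x)$ and $(\theta M+c_1)(1-x)$. Their sum is at least $\theta M$. By Lemma A.3, one of the two problems has expected error at least $\theta M/8=\delta/32$ on a set of tilts of probability at least $2p$. $\Box$

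Corollary 3.1 and Theorem 4.1 together prove (1.2).

**Remark 4.1.** With $p=1/640$, Theorem 4.1 bounds the error averaged over $c$ from below by $C^{-1}\min\{MD/\sqrt N,\ M^2W/(sN)\}$. Hence Theorem 3.2 is optimal up to a factor $O(\log^3N)$.

**Remark 4.2.** Take $a=0$ and vary $t$ in (4.2). This shows that $\kappa(c)\ge1/\mu=\sqrt k/(128ps)$ on $E$, an event of probability at least $4p$. So Theorem 2.1 is sharp up to a constant.

### 4.2 The duality gap

**Proposition 4.1.** *Let $Z=[-1,1]^2$ and $F(x,y,\xi)=\frac M3(xy+\xi x)$, where $\xi$ is a sign with mean $\theta$ or $-\theta$. For every method and every $c\in[-M/12,M/12]^2$, one of the two problems satisfies*
$$\mathbb E\max_{u\in Z}Q_c(\hat z,u)\ge\frac M{64\sqrt N}.$$
*In particular, if $s\le M/24$, one of them satisfies this bound with probability at least $0.45$ over $c$.*

**Proof.** The gradient oracle has norm at most $M$. Up to a constant, $\phi_c=\frac M3(x-x^*)(y-y^*)$, where
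$$x^*=-3c_y/M,\qquad y^*=3c_x/M\mp\theta .$$
Here $|x^*|\le1/4$ and $|y^*|\le1/2$. So the duality gap at $(x,y)$ is at least $\frac M3(1-|x^*|)|y-y^*|\ge\frac M4|y-y^*|$.

The two values of $y^*$ differ by $2\theta$. Hence one of the two gaps is at least $M\theta/4$, and Lemma A.3 applies. For $s\le M/24$, the square $[-M/12,M/12]^2$ has probability greater than $0.9$, which gives the last assertion. $\Box$

## 5 Some discussion

For Gaussian tilts on compact domains, the $N^{-1/2}$ rate in the minimax optimality measure improves to $N^{-1}$, and (1.2) identifies the sample size at which this happens. In the example of Proposition 4.1 the measure vanishes identically, so a small measure alone does not place a point near a solution. Theorem 3.1 supplies that information separately, through its distance bound.

Two questions remain open. First, we do not know whether a logarithmic factor is necessary when the error is averaged over the tilt. Second, the hard instance has a convex expectation, as the minimax model of [9] requires, but its sample functions are not convex. We do not know whether the dependence on $W$ can be reduced when every sample function is convex-concave.

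## Appendix

**Lemma A.1** (Hopf's maximal ergodic inequality; see [14, Section 1.6]). *Let $h\ge0$ be bounded and measurable on $\mathbb R^d$. Define*
$$U_th(v)=\mathbb E\,h\big(e^{-t}v+\sqrt{1-e^{-2t}}\,\Gamma\big),\qquad h^*(v)=\sup_{\tau>0}\frac1\tau\int_0^\tau U_th(v)\,dt .$$
*Then $\mathrm{Prob}\{h^*(\Gamma)>a\}\le\mathbb Eh(\Gamma)/a$ for every $a>0$.*

The operators $U_t$ form a semigroup of positive operators that preserve constants and the Gaussian measure. The statement follows from the discrete-time inequality by passing to the limit in Riemann sums.

**Lemma A.2.** *The following standard facts hold.*

*(i) (Integration by parts.) If $T:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $\sigma>0$, then $\mathbb E\langle T(v+\sigma\Gamma),\Gamma\rangle=\sigma\,\mathbb E(\operatorname{div}T)(v+\sigma\Gamma)$.*

*(ii) (Gaussian concentration [23, Theorem 5.5].) If $\beta$ is $L$-Lipschitz, then $\mathbb Ee^{\beta(\Gamma)}\le\exp\{\mathbb E\beta(\Gamma)+L^2/2\}$.*

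*(iii) (Area formula [11, Chapter 3].) If $R:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz, $\mathcal B$ is open and $\varrho\ge0$ is continuous, then $\int_{R(\mathcal B)}\varrho\le\int_{\mathcal B}\varrho\circ R$.*

**Lemma A.3** (Le Cam's two-point bound). *Suppose that two sample laws differ only in the mean of one sign, which is independent of the other components. Suppose that both means lie in $\{-\theta,0,\theta\}$, where $\theta=1/(4\sqrt N)$. Let the losses $\mathcal L_0,\mathcal L_1\ge0$ satisfy $\max\{\mathcal L_0,\mathcal L_1\}\ge\tau$ everywhere. Then every method using $N$ samples has $\mathbb E_i\mathcal L_i(\hat z)\ge\tau/4$ for some $i\in\{0,1\}$.*

**Proof.** A sign with mean $\pm\theta$ has relative entropy at most $\theta^2$ with respect to a fair sign. By Pinsker's inequality and the triangle inequality, the two laws of $N$ samples are within total variation distance $1/2$. Thus
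$$\mathrm{Prob}_0\{\mathcal L_0\ge\tau\}+\mathrm{Prob}_1\{\mathcal L_1\ge\tau\}\ge1/2,$$
and the claim follows. $\Box$
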